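\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Cascaded Coded Distributed Computing on Arbitrary Heterogeneous Networks: The Optimal Load Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), every Reduce function is evaluated at several nodes. When the nodes have unequal capabilities, existing optimality guarantees compare Shuffle schemes on a file placement that is fixed in advance. In this paper, we allow arbitrary storage sizes and an arbitrary assignment of Reduce functions, and we determine within a constant factor the minimum communication load over all file placements and all Shuffle codes. As usual, files are stored uncoded, intermediate values are independent, and the number of files and the length of the values may be large. If no node stores more than a fraction $\mu<1$ of the files, a convex program gives an achievable load within a factor $\frac{e}{(e-1)(1-\mu)}$ of the minimum. For any storage sizes with computation load $r>1$, a linear program gives the minimum within a factor $\frac{2r}{r-1}$, and one placement attains this factor for all assignments at once. The limiting constants $\frac{e}{e-1}\approx1.58$ and $2$ are sharp for these bounds. For $r>1$, we also construct an assignment that is optimal within a factor $\frac43(2+\frac1{r-1})$ when only the number of functions per node and the number of nodes per function are prescribed.
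\end{abstract}

\section{Introduction}

A MapReduce job \cite{dean} first maps its input files to intermediate values and then shuffles these values to the nodes that reduce them. Coded distributed computing (CDC) \cite{li} maps each file at several nodes, so that one coded transmission in the Shuffle phase can serve many receivers. In \emph{cascaded} CDC, each Reduce function is also evaluated at $s$ nodes, which leaves the outputs replicated for a subsequent job. Li \emph{et al.} \cite{li} found the minimum communication load for identical nodes when the functions are spread evenly over all sets of $s$ nodes.

Much less is known when the nodes differ. For $s=1$, networks of three nodes were solved in \cite{kiamari}. The authors in \cite{xu} gave a scheme for arbitrary storage sizes and showed that, with suitable function assignments, its load is within a constant factor of the optimum of a homogeneous network with the same total storage. Recently, \cite{dynamic} obtained factors of $2$ and $4$ for clustered networks with $s=1$, measured against one-shot XOR schemes.

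Heterogeneous cascaded networks were introduced by Woolsey, Chen and Ji \cite{wcj}, whose work is our starting point. Their hypercuboid design applies when the nodes form $s$ groups, and each of the $x_i$ nodes of group $i$ holds a fraction $1/x_i$ of both the files and the functions. Its load is within a factor $4$ of that of the best Shuffle scheme for the same placement and assignment, and the analysis is developed further in \cite{wcj2}. Later cascaded designs were likewise compared with the best scheme for their own placement \cite{zhang}, or with one-shot linear schemes \cite{cheng}. The authors in \cite{wang} treated arbitrary pre-set placements and assignments, and gave sufficient conditions for their schemes to be optimal.

In this paper, we ask how small the load can be for \emph{given} storage sizes and a \emph{given} assignment, when the placement is free. The question differs from its non-cascaded version because the answer depends on how the nodes' function sets overlap. Two assignments with the same number of functions at every node can have optimal loads that differ by a factor $s$ (Section~\ref{sec:comp}).

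{\em Contributions:} We answer this question within a constant factor for every cascaded network, in the model of Section~\ref{sec:model}. When the computation load satisfies $r>1$, a single placement is within a factor $2r/(r-1)$ of optimal for every assignment (Theorem~\ref{th:A}). When every node stores at most a fraction $\mu<1$ of the files, an algebraic design is within a factor $e/((e-1)(1-\mu))$ for every $r\geq1$ (Theorem~\ref{th:B}). For $r>1$, we also show how to choose the assignment itself (Theorem~\ref{th:C}). The converses hold for all placements and for nonlinear codes. We know of no earlier guarantee of this kind for general heterogeneous cascaded networks.

Several ingredients are borrowed. The placement in Theorem~\ref{th:A} is the two-step placement of \cite{xu} with different part sizes, and it rests on decentralized coded caching \cite{mn}. Serving one part of a library by plain multicast and the rest by XORs is familiar from caching with nonuniform popularity \cite{zlw}. The design in Theorem~\ref{th:B} extends the removal of redundant XORs in \cite{yma} to arbitrarily overlapping demands, using a Hilbert series estimate in the style of \cite{froberg}. Our first converse lemma is a weighted form of the bound in \cite{yu,umbrella}, whose induction goes back to \cite{li}.

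\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{li,wcj}, with $K$ nodes, $N$ files and $Q$ Reduce functions. We write $[K]=\{1,\ldots,K\}$ and $(x)^+=\max\{x,0\}$. For a vector $y$ and a node set $\cS$, we write $y(\cS)=\sum_{k\in\cS}y_k$.

Function $q$ is assigned to a nonempty set of nodes $\cB_q$, and $\cW_k=\{q:k\in\cB_q\}$ is the set of functions of node $k$. The assignment $\cW=(\cW_1,\ldots,\cW_K)$ is arbitrary, and the sets $\cB_q$ may have different sizes. We call the network \emph{cascaded} if $|\cB_q|\geq2$ for all $q$.

Node $k$ can store at most $m_kN$ files, where $m_k\in[0,1]$ is rational. The computation load and the largest storage fraction are
\begin{equation}
r=\sum_{k}m_k\geq1,\qquad \mu=\max_k m_k .
\end{equation}
A \emph{placement} stores file $n$ at a nonempty set of nodes $\cA_n$, subject to these limits. In the Map phase, the nodes of $\cA_n$ compute the intermediate values $v_{1,n},\ldots,v_{Q,n}$. The $QN$ values are modeled as independent uniform strings of $T$ bits.

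In the Shuffle phase, node $k$ broadcasts a message $X_k$, which is any function of its local values. From $X=(X_1,\ldots,X_K)$ and its local values, node $k$ must recover $v_{q,n}$ for all $q\in\cW_k$ and all $n$. The communication load $L$ is the total number of transmitted bits divided by $QNT$. We study
\begin{equation}
L^*(m,\cW)=\inf L,
\end{equation}
where the infimum is over $N$, $T$, all placements and all Shuffle codes. In the designs below, the parameters are rational, and $N$ and $T$ are chosen large enough and divisible enough for the required batches and codes to exist.

\section{A $4$-node Example}
\label{sec:ex}

Let $m=(\frac12,\frac23,\frac12,1)$, $Q=2$, $\cB_1=\{1,2\}$ and $\cB_2=\{2,3\}$. Each node receives one letter for each of its functions. Node $1$ has $a$, node $2$ has $b$ for function $1$ and $c$ for function $2$, and node $3$ has $d$. We name $N=12$ files by the terms of
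\[
(1+a)(1+b+c)(1+d).
\]
Nodes $1$, $2$ and $3$ store the files whose names contain one of their letters. Node $4$ stores all files.

We compute modulo $2$, and declare the product of two letters of the same node, equal or not, to be zero. Node $4$ forms
\[
Y=(a+b)\sum_S v_{1,S}\,S+(c+d)\sum_S v_{2,S}\,S,
\]
where $S$ runs over the file names. The coefficient of $acd$ in $Y$ is $v_{1,cd}\oplus v_{2,ad}\oplus v_{2,ac}$. Each of nodes $1$, $2$ and $3$ knows two of these terms and requests the third. Every requested value is delivered by some coefficient in this way.

It is unnecessary to send every coefficient, because $Y$ lies in the ideal generated by $a+b$ and $c+d$. The quotient by this ideal has basis $1,b,c$, so the ideal has dimension $9$. Hence $L=\frac{9}{24}$, while uncoded multicast needs $\frac{16}{24}$. In larger networks the dependencies among the coefficients are intricate, but the size of the quotient remains easy to bound.

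\section{General Achievable Scheme}
\label{sec:scheme}

Choose a vector $p$ from
\[
\Delta=\Big\{p: 0\leq p_k\leq m_k\text{ for all }k,\ \sum_k p_k=1\Big\}.
\]
Split the files into $K$ parts, where part $j$ has $p_jN$ files. Node $j$ stores all of part $j$ and is the only sender for it. When $p_k<1$, node $k$ can also store a fraction
\[
m'_k=\frac{m_k-p_k}{1-p_k}
\]
of every other part. We give two methods for handling part $j$.

\textit{Method A ($r>1$)}: Take $p_k=m_k/r$. Choose $h_1,\ldots,h_Q\geq0$ and $\theta\geq0$ such that, for all $k$,
\begin{equation}
\frac1Q\sum_{q\in\cW_k}\big(1-m_k-(1-p_k)h_q\big)^+\leq\theta\,(m_k-p_k).
\label{eq:condA}
\end{equation}

\begin{itemize}
\item {\bf Map Phase:} For each $\cS\subseteq[K]\setminus\{j\}$, a batch of
\[
N_\cS=p_jN\prod_{k\in\cS}m'_k\prod_{k\notin\cS\cup\{j\}}(1-m'_k)
\]
files is stored at $\cS\cup\{j\}$. This placement depends only on $m$.

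\item {\bf Shuffle Phase:} For each $q$, node $j$ encodes the $p_jN$ values of function $q$ with a systematic MDS code and sends $h_qp_jN$ parity symbols. A node $k\in\cB_q\setminus\{j\}$ then needs any $(1-m'_k-h_q)^+p_jN$ of its missing values of function $q$. These are drawn from its missing batches in proportion to the batch sizes. Let $U_{k,\cS}$ be the concatenation, over $q\in\cW_k$, of the values drawn from batch $\cS$. For each $\cS$, node $j$ sends $\bigoplus_{k\in\cS}U_{k,\cS\setminus\{k\}}$, padding the shorter terms with zeros.

\item {\bf Reduce Phase:} A node $k\in\cS$ knows every term of this XOR except its own. It extracts its terms and decodes the MDS codes.
\end{itemize}

Condition (\ref{eq:condA}) is equivalent to $\sum_{q\in\cW_k}(1-m'_k-h_q)^+\leq\theta Qm'_k$. Since $m'_kN_{\cS\setminus\{k\}}=(1-m'_k)N_\cS$, the XOR for $\cS$ is at most $\theta QN_\cS$ values long. Summing over $\cS$ and $j$, Method A achieves
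\begin{equation}
L\leq\theta+\frac1Q\sum_q h_q .
\label{eq:loadA}
\end{equation}

\textit{Method B ($\mu<1$)}: Choose $p\in\Delta$ and $t_1,\ldots,t_Q\geq0$ such that, for all $k$,
\begin{equation}
\frac1Q\sum_{q\in\cW_k}t_q\leq\frac{m_k-p_k}{1-m_k}.
\label{eq:condB}
\end{equation}
The values of functions with $t_q=0$ are sent uncoded. For every other function, put $z_q=t_q/Q$ and introduce a variable $x_{kq}$ for each $k\in\cB_q\setminus\{j\}$. Let $\mathbb{A}$ be the commutative $\mathbb{F}_2$-algebra on these variables with the relations $x_{kq}x_{kq'}=0$ for all $k,q,q'$, including $q=q'$. Its basis consists of the monomials with at most one variable from each node.

Give $x_{kq}$ the degree $\delta_q$, the $q$-th unit vector, and write $z^d=\prod_qz_q^{d_q}$ for a degree $d$. Define
\[
\ell_q=\sum_{k\in\cB_q\setminus\{j\}}x_{kq},\quad
G=\sum_Sz^{\deg S},\quad
\Lambda=\frac{p_jNT}{G},
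\]
where $S$ runs over the basis monomials.

\begin{itemize}
\item {\bf Map Phase:} Monomial $S$ names a batch of $p_jNz^{\deg S}/G$ files, stored at node $j$ and at the nodes that have a variable in $S$. Node $k\neq j$ thus stores a fraction $\zeta/(1+\zeta)$ of the part, where $\zeta=\sum_{q\in\cW_k}z_q$. By (\ref{eq:condB}), this is at most $m'_k$.

\item {\bf Shuffle Phase:} The values of function $q$ on batch $S$ form a string of $\Lambda z^{\deg S}$ bits. Let $v_{q,S}[i]$ be its $i$-th bit, taken as $0$ beyond the end of the string. For each degree $d$ and each $i\geq1$, node $j$ forms
\[
Y^{d,i}=\sum_q\ell_q\sum_{S:\,\deg S=d-\delta_q}v_{q,S}[i]\,S .
\]
This element lies in the degree-$d$ part of the ideal generated by $\{\ell_q:\Lambda z^d/z_q\geq i\}$. Node $j$ sends its coordinates in a fixed basis of that space.

\item {\bf Reduce Phase:} Suppose that $k\in\cB_q\setminus\{j\}$ has no variable in $S$, and let $d=\deg S+\delta_q$. The coefficient of $x_{kq}S$ in $Y^{d,i}$ is $v_{q,S}[i]$ plus bits from batches whose names contain $x_{kq}$. Node $k$ stores those batches, so it recovers $v_{q,S}[i]$.
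\end{itemize}

\section{Achievable Communication Load and Optimality}

Let $L_{\rm A}$ be the least value of the right side of (\ref{eq:loadA}) subject to (\ref{eq:condA}). Let $\Gamma$ be the least $\theta$ for which there are $h_1,\ldots,h_Q\geq0$ with
\begin{equation}
\frac1Q\sum_qh_q\leq\theta,\quad
\frac1Q\sum_{q\in\cW_k}(1-m_k-h_q)^+\leq\theta m_k\ \ \forall k.
\label{eq:Gamma}
\end{equation}
This is a linear program with $O(KQ)$ variables and constraints.

\begin{theorem}
\label{th:A}
For every $m$ with $r>1$ and every assignment $\cW$,
\begin{equation}
\Gamma\leq L^*(m,\cW)\leq L_{\rm A}\leq\frac{2r}{r-1}\,\Gamma .
\end{equation}
The placement that achieves $L_{\rm A}$ does not depend on $\cW$.
\end{theorem}

Theorem~\ref{th:A} is proved in Appendix~\ref{app:A}. It shows that designing the placement jointly with the assignment can save at most a factor $2r/(r-1)$.

To describe the load of Method B, sort a vector $t$ as $t_{(1)}\leq\cdots\leq t_{(Q)}$ and define
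\begin{equation}
Z(\sigma)=\int_0^\sigma t_{(\lceil Qu\rceil)}\,du,\qquad
F(t)=\int_0^1e^{-Z(\sigma)}\,d\sigma .
\label{eq:F}
\end{equation}
Let $\cT$ be the polytope of all $t\geq0$ that satisfy (\ref{eq:condB}) for some $p\in\Delta$. The function $F$ is convex, and we set $L_{\rm B}=\min_{t\in\cT}F(t)$.

\begin{theorem}
\label{th:B}
For every $m$ with $r\geq1$ and $\mu<1$, and every assignment $\cW$,
\begin{equation}
(1-\mu)\Big(1-\frac1e\Big)L_{\rm B}\leq L^*(m,\cW)\leq L_{\rm B}.
\end{equation}
In particular, $L_{\rm B}\leq2L^*(m,\cW)$ whenever $\mu\leq\frac15$.
\end{theorem}

Theorem~\ref{th:B} is proved in Appendix~\ref{app:B}. The next statement, proved in Appendix~\ref{app:A}, has no restriction on $r$ or $\mu$.

\begin{corollary}
\label{cor}
In every cascaded network, either Method A or uncoded multicast has load at most $5L^*(m,\cW)$.
\end{corollary}

We now let the designer choose the assignment. Fix an integer $s\geq1$ and rational shares $w_k\in[0,1]$ with $\sum_kw_k=s$. Let $L^*(m,w)$ be the infimum of $L^*(m,\cW)$ over all $Q$ and all assignments with $|\cB_q|=s$ and $|\cW_k|=w_kQ$. Put $\omega_k=m_k/(1-m_k)$. Let $\Phi$ be the least $\theta\in[\max_kw_k(1-m_k),\,1]$ such that
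\begin{equation}
\sum_k\min\{w_k,\ \theta\omega_k,\ 1-\theta\}\geq s(1-\theta),
\label{eq:Phi}
\end{equation}
where the term $\theta\omega_k$ is omitted if $m_k=1$.

\begin{theorem}
\label{th:C}
For every $m$ with $r>1$ and all such $s$ and $w$,
\begin{equation}
\frac34\,\Phi\leq L^*(m,w)\leq\Big(2+\frac1{r-1}\Big)\Phi .
\end{equation}
\end{theorem}

Theorem~\ref{th:C} is proved in Appendix~\ref{app:C}. In the assignment constructed there, nodes whose shares are too large for their storage take the excess from one common pool of functions, and the values of that pool are sent uncoded.

\begin{proposition}
\label{prop}
The constants are sharp in the following sense.
\begin{enumerate}
\item[(a)] There are networks with $L^*=\Gamma$ for which the best load on the placement of Method A, under any Shuffle code, is arbitrarily close to $2L^*$.
\item[(b)] There is a sequence of networks with $\mu\to0$ and $L_{\rm B}/L^*\to e/(e-1)$.
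\item[(c)] For every $s$, there is a network with $L^*(m,w)=\frac34\Phi>0$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop} is proved in Appendix~\ref{app:tight}.

\section{Comparisons}
\label{sec:comp}

Consider $s$ nodes with $m_k=0$ and $w_k=1/s$, together with $s$ nodes with $m_k=1$ and $w_k=1-1/s$. Let $Q=s$. If the nodes without storage all reduce the same function, then $L^*=1/s$. If they reduce different functions, then $L^*=1$. Thus no formula in $m$ and $w$ alone can approximate $L^*(m,\cW)$ within a constant factor. For the second assignment, the bound of \cite{yu,umbrella}, applied to the whole network, gives only $1/s$, while $\Gamma=1$.

For a homogeneous network with $m_k=r/K<1$ and $w_k=s/K$, condition (\ref{eq:Phi}) gives
\[
\Phi=\frac{s(1-r/K)}{r+s(1-r/K)} .
\]
It was observed in \cite{wcj,wcj2} that changing the assignment can lower the load below that of \cite{li}. For $r>1$, Theorem~\ref{th:C} limits this effect, since no assignment with equal shares can go below $\frac34\Phi$.

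\section{Conclusions}

We have determined the minimum communication load of heterogeneous cascaded CDC within a universal constant factor, for arbitrary storage sizes and function assignments. The factor tends to $e/(e-1)$ as the storage fractions become small. For a placement that ignores the assignment, it tends to $2$ as the computation load grows. The exact value of $L^*(m,\cW)$ remains open. Both methods also use a number of files that can be exponential in $K$, and we have not tried to reduce it.

\appendices

\section{Two Converse Lemmas}
\label{app:conv}

Fix a placement and a Shuffle code of load $L$. For a set $\cE$ of pairs $(q,n)$, let $V_{\cE^c}$ be the intermediate values outside $\cE$, and put
\[
f(\cE)=H(X\mid V_{\cE^c})/T .
\]
Then $f([Q]\times[N])\leq QNL$. Let $\cE_k=\{(q,n):k\in\cA_n\cup\cB_q\}$, and let $d_k(\cE)$ be the number of pairs in $\cE$ with $k\in\cB_q\setminus\cA_n$. We claim that
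\begin{equation}
f(\cE)\geq\tfrac1TH(X_k\mid V_{\cE^c})+d_k(\cE)+f(\cE\setminus\cE_k).
\label{eq:step}
\end{equation}
Indeed, let $M$ denote the local values of node $k$. Since $M$ determines $X_k$,
\[
H(X\mid V_{\cE^c})\geq H(X_k\mid V_{\cE^c})+H(X\mid M,V_{\cE^c}).
\]
The $d_k(\cE)$ values in $\cE$ that node $k$ requests are determined by $(X,M)$ and are independent of $(M,V_{\cE^c})$. So the last term equals $Td_k(\cE)+Tf(\cE\setminus\cE_k)$, which proves (\ref{eq:step}).

Throughout the appendices, a fraction $0/0$ is read as $0$.

\begin{lemma}
\label{lem:1}
For all weights $y_1,\ldots,y_K\geq0$ and all $\cE$,
\begin{equation}
f(\cE)\geq\sum_{(q,n)\in\cE}\frac{y(\cB_q\setminus\cA_n)}{y(\cA_n\cup\cB_q)-\min_{i\in\cA_n}y_i}.
\label{eq:lem1}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $\tau\geq0$, let $\cE^\tau$ consist of the pairs of $\cE$ with $\min_{i\in\cA_n}y_i>\tau$. A node with $y_k\leq\tau$ has no local value in $\cE^\tau$, so its message is determined by the values outside $\cE^\tau$. Hence
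\[
Tf(\cE^\tau)\leq\sum_{k:\,y_k>\tau}H(X_k\mid V_{\cE^c}).
\]
Integrate this over $\tau$, and combine it with the sum of (\ref{eq:step}) weighted by $y_k$. This gives
\begin{align}
y([K])f(\cE)\geq{}&\sum_ky_k\big(d_k(\cE)+f(\cE\setminus\cE_k)\big)\nonumber\\
&+\int_0^\infty f(\cE^\tau)\,d\tau .
\label{eq:rec}
\end{align}
Let $c(\cE)$ be the right side of (\ref{eq:lem1}). Then (\ref{eq:rec}) holds with equality when $f$ is replaced by $c$. To see this, note that a pair whose summand in (\ref{eq:lem1}) is $\gamma$ contributes
\[
y(\cB_q\setminus\cA_n)+\Big(y([K])-y(\cA_n\cup\cB_q)+\min_{i\in\cA_n}y_i\Big)\gamma
\]
to the right side, and this equals $y([K])\gamma$.

Suppose that the lemma fails, and let $\cE$ be minimal with $f(\cE)<c(\cE)$. Let $\cS$ be the set of nodes $k$ with $\cE\cap\cE_k\neq\emptyset$, and let $\tau_0$ be the least value of $\min_{i\in\cA_n}y_i$ on $\cE$. The set $\cE\setminus\cE_k$ equals $\cE$ exactly when $k\notin\cS$, and $\cE^\tau$ equals $\cE$ exactly when $\tau<\tau_0$. Subtracting the identity for $c$ from (\ref{eq:rec}) and using minimality, we obtain
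\[
\big(y(\cS)-\tau_0\big)\big(f(\cE)-c(\cE)\big)\geq0 .
\]
Since $c(\cE)>0$, some pair in $\cE$ has a positive denominator in (\ref{eq:lem1}). That denominator is at most $y(\cS)-\tau_0$, which is a contradiction.
\end{IEEEproof}

The next lemma removes the placement from the bound. Its proof uses a second, independently chosen file to select the weights.

\begin{lemma}
\label{lem:2}
Let $y_0,y_1,\ldots,y_K\geq0$. For $k\in\cB_q$, let $0\leq b_{kq}\leq y_k$, with $\sum_{k\in\cB_q}b_{kq}\leq y_0$ for every $q$. Then
\[
\Big(y_0+\sum_{k=1}^Ky_km_k\Big)L\geq\frac1Q\sum_q\sum_{k\in\cB_q}b_{kq}(1-m_k).
\]
\end{lemma}

\begin{IEEEproof}
Choose $(q,n)$ uniformly at random, and write $\cA=\cA_n$, $\cB=\cB_q$ and $b_k=b_{kq}$. Fix a node set $\cC$ and put
\[
\gamma=\frac{y(\cB\setminus(\cA\cup\cC))}{y(\cB\setminus(\cA\cup\cC))+y(\cA\setminus\cC)}\leq1 .
\]
Apply Lemma~\ref{lem:1} with the weights on $\cC$ set to zero, and discard the minimum in the denominator. This gives $L\geq\E[\gamma]$. Applying (\ref{eq:step}) at a node $j$ first gives
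\[
L\geq\E\big[\mathbf{1}\{j\in\cB\setminus\cA\}+\mathbf{1}\{j\notin\cA\cup\cB\}\,\gamma\big].
\]
Add the first bound with weight $y_0$ to the second bound with weight $y_j$ for each $j\in\cC$. With $\cD=(\cB\cap\cC)\setminus\cA$, the result is
\[
(y_0+y(\cC))L\geq\E\big[y(\cD)(1-\gamma)+(y_0+y(\cC\setminus\cA))\gamma\big].
\]
We may replace $y(\cD)$ by the smaller number $b(\cD)$. Let $\beta=b(\cB\setminus(\cA\cup\cC))$. Then $y_0-b(\cD)\geq\beta$ and $\gamma\geq\beta/(\beta+y(\cA\setminus\cC))$. Therefore
\begin{equation}
(y_0+y(\cC))L\geq\E\Big[b(\cD)+\beta\,\frac{\beta+y(\cC\setminus\cA)}{\beta+y(\cA\setminus\cC)}\Big],
\label{eq:sym}
\end{equation}
where the second term is $0$ if $\beta=0$.

Now take $\cC=\cA_{n'}$ for an independent uniform file $n'$, and average. Exchanging $n$ and $n'$ leaves $\beta$ unchanged and inverts the fraction in (\ref{eq:sym}). Since $u+1/u\geq2$ for $u>0$, the right side averages to at least
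\[
\E[b(\cD)+\beta]=\E[b(\cB\setminus\cA)].
\]
The lemma follows from $\Pr(k\in\cA)=\Pr(k\in\cC)\leq m_k$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:A} and Corollary \ref{cor}}
\label{app:A}

Write (\ref{eq:Gamma}) with nonnegative variables $u_{kq}$ in place of the positive parts. Its constraints become
\[
\theta\geq\frac1Q\sum_qh_q,\quad \theta m_k\geq\frac1Q\sum_{q\in\cW_k}u_{kq},\quad u_{kq}+h_q\geq1-m_k .
\]
Give them the multipliers $y_0$, $y_k$ and $b_{kq}/Q$, respectively. By linear programming duality, $\Gamma$ is the maximum of $\frac1Q\sum_{q}\sum_{k\in\cB_q}b_{kq}(1-m_k)$ under the hypotheses of Lemma~\ref{lem:2} and the condition $y_0+\sum_ky_km_k\leq1$. Lemma~\ref{lem:2} therefore gives $L^*\geq\Gamma$.

For the upper bound, let $h$ satisfy (\ref{eq:Gamma}) with $\theta=\Gamma$. The left side of (\ref{eq:condA}) is then at most
\[
\Gamma m_k+\frac{p_k}{Q}\sum_qh_q\leq\Gamma(m_k+p_k)=\frac{r+1}{r-1}\,\Gamma\,(m_k-p_k).
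\]
By (\ref{eq:loadA}), $L_{\rm A}\leq\frac{r+1}{r-1}\Gamma+\Gamma=\frac{2r}{r-1}\Gamma$. This proves Theorem~\ref{th:A}.

If $r\geq\frac53$, this factor is at most $5$. If $r<\frac53$, then in any placement at least $(2-r)N$ files are stored at only one node. In a cascaded network, every value of such a file contributes $1$ to (\ref{eq:lem1}) with unit weights. Hence $L^*\geq2-r>\frac13$, while uncoded multicast has load at most $1$. This proves Corollary~\ref{cor}.

\section{Proof of Theorem \ref{th:B}}
\label{app:B}

\subsection{Achievability}

Since $F$ is continuous and the constraints are rational, it suffices to show that Method B has load at most $F(t)$ for rational $(p,t)$. In (\ref{eq:F}), each function occupies an interval of length $1/Q$. A function with $t_q=0$ costs $1/Q$, which is the integral of $e^{-Z}$ over its interval. Renumber the other functions so that $0<z_1\leq\cdots\leq z_J$, and fix a part $j$.

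For a graded space $M$, put $\|M\|=\sum_dz^d\dim M_d$. Let $I_q$ be the ideal of $\mathbb{A}$ generated by $\ell_1,\ldots,\ell_q$, with $I_0=0$. Let $G_q=\|\mathbb{A}/I_q\|$, so that $G_0=G$.

In characteristic $2$, we have $\ell_q^2=\sum_kx_{kq}^2=0$, and so $\ell_qI_q\subseteq I_{q-1}$. Multiplication by $\ell_q$ therefore induces a surjection $\mathbb{A}/I_q\to I_q/I_{q-1}$ that raises degrees by $\delta_q$. It follows that
\[
G_{q-1}-G_q=\|I_q/I_{q-1}\|\leq z_qG_q .
\]
With $Z_q=z_1+\cdots+z_q$, induction gives
\begin{equation}
G_q\geq G\prod_{q'\leq q}(1+z_{q'})^{-1}\geq Ge^{-Z_q}.
\label{eq:hilbert}
\end{equation}

For the pair $(d,i)$, node $j$ sends $\dim(I_q/I_{q-1})_d$ bits for each $q$ with $\Lambda z^d/z_q\geq i$. Sum over $d$ and $i$, and set $1/z_{J+1}=0$. The total number of bits is at most
\begin{align*}
\Lambda\sum_{q=1}^J\frac{G_{q-1}-G_q}{z_q}
&=\Lambda\sum_{q=1}^J(G-G_q)\Big(\frac1{z_q}-\frac1{z_{q+1}}\Big)\\
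&\leq\Lambda G\sum_{q=1}^J\frac{e^{-Z_{q-1}}-e^{-Z_q}}{z_q},
\end{align*}
where we used (\ref{eq:hilbert}) and summed by parts again. The $q$-th term of the last sum is $Q$ times the integral of $e^{-Z}$ over the interval of function $q$. Since $\Lambda G=p_jNT$, summing over $j$ and dividing by $QNT$ gives $L\leq F(t)$.

\subsection{Converse}

We first extract node weights from a minimizer of $F$. For an ordering $\pi$ of the functions, define $F_\pi$ as in (\ref{eq:F}), with $\pi$ in place of the sorted order. Each $F_\pi$ is smooth and convex. Sorting minimizes $Z$ pointwise, so $F=\max_\pi F_\pi$, and the maximum is attained exactly by the orderings that sort $t$. In particular, $F$ is convex.

Let $t^*$ minimize $F$ on $\cT$, let $Z$ be its function in (\ref{eq:F}), and define
\[
R(\sigma)=\int_\sigma^1e^{-Z(u)}du,\qquad a=\int_0^1Z(\sigma)e^{-Z(\sigma)}d\sigma .
\]
Thus $R(0)=L_{\rm B}$. If $\pi$ sorts $t^*$, then $g^\pi_q=-Q\,\partial F_\pi(t^*)/\partial t_q$ is the average of $R$ over the interval that $\pi$ gives to $q$. Integration by parts yields
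\[
\frac1Q\sum_qg^\pi_qt^*_q=\int_0^1RZ'\,d\sigma=a .
\]
We use the first-order optimality condition for a maximum of finitely many smooth convex functions. It provides a convex combination $g$ of these vectors $g^\pi$ such that $t^*$ maximizes $\frac1Q\sum_qg_qt_q$ on $\cT$. The maximum equals $a$, and every $g_q$ is positive. By concavity of $x/(x+a)$,
\begin{equation}
\frac1Q\sum_q\frac{g_q}{g_q+a}\geq\int_0^1\frac{R}{R+a}\,d\sigma .
\label{eq:conc}
\end{equation}
Linear programming duality for the constraints (\ref{eq:condB}) gives $\lambda_1,\ldots,\lambda_K\geq0$ such that
\begin{equation}
\lambda(\cB_q)\geq g_q\ \ \forall q,\qquad
\sum_k\lambda_k\frac{m_k-p_k}{1-m_k}\leq a\ \ \forall p\in\Delta .
\label{eq:dual}
\end{equation}

Now consider any placement and code, and put $y_k=\lambda_k/(1-m_k)$. For each file $n$, mark one node of least weight in $\cA_n$. Let $p'_k$ be the fraction of files that mark $k$. Then $p'\in\Delta$. For a uniform file $n$, the variable $\xi=y(\cA_n)-\min_{i\in\cA_n}y_i$ therefore satisfies
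\[
\E[\xi]\leq\sum_ky_k(m_k-p'_k)\leq a .
\]
Fix $q$ and let $D=y(\cB_q\setminus\cA_n)$. Then $D\leq y(\cB_q)$ and $\E[D]\geq\lambda(\cB_q)\geq(1-\mu)y(\cB_q)$. By the Cauchy--Schwarz inequality and (\ref{eq:dual}),
\begin{align*}
\E\Big[\frac{D}{D+\xi}\Big]
&\geq\frac{\E[D]^2}{\E[D(D+\xi)]}
\geq\frac{\E[D]^2}{y(\cB_q)(\E[D]+a)}\\
&\geq(1-\mu)\frac{g_q}{g_q+a}.
\end{align*}
The summand of Lemma~\ref{lem:1} is exactly $D/(D+\xi)$. Averaging over $q$ and using (\ref{eq:conc}), we obtain
\begin{equation}
L\geq(1-\mu)\int_0^1\frac{R}{R+a}\,d\sigma .
\label{eq:almost}
\end{equation}

If $a=0$, the integral is $1\geq L_{\rm B}$ and we are done. Otherwise, draw $\sigma$ with density $e^{-Z}/L_{\rm B}$. Then $U=R(\sigma)/L_{\rm B}$ is uniform on $[0,1]$, and $\alpha=a/L_{\rm B}$ is the mean of $Z(\sigma)$. By Jensen's inequality,
\begin{align*}
\frac1{L_{\rm B}}\int_0^1\frac{R}{R+a}\,d\sigma
&=\E\Big[e^{Z}\frac{U}{U+\alpha}\Big]\\
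&\geq\exp\Big(\alpha-\int_0^1\ln\Big(1+\frac\alpha u\Big)du\Big).
\end{align*}
The exponent equals $\alpha-\ln(1+\alpha)-\alpha\ln(1+1/\alpha)$. Its derivative is $1-\ln(1+1/\alpha)$, so it is smallest at $\alpha=1/(e-1)$, where it equals $\ln(1-1/e)$. Together with (\ref{eq:almost}), this proves the theorem.

\section{Proof of Theorem \ref{th:C}}
\label{app:C}

\subsection{Achievability}

Since $\Phi\geq w_k(1-m_k)$, we have
\[
(w_k-\Phi)^+\leq\min\{w_k,\ \Phi\omega_k,\ 1-\Phi\}.
\]
The left sides sum to at most $\sum_kw_k(1-\Phi)=s(1-\Phi)$. By (\ref{eq:Phi}), the right sides sum to at least $s(1-\Phi)$. So we can choose rational numbers $u_k$ between the two sides with $\sum_ku_k=s(1-\Phi)$. The numbers $w_k-u_k$ then lie in $[0,\Phi]$ and sum to $s\Phi$.

Choose $Q$ to clear all denominators, and split the functions into a pool of size $\Phi Q$ and a remainder of size $(1-\Phi)Q$. Arrange the pool on a circle and give the nodes consecutive arcs of lengths $(w_k-u_k)Q$, as in the wrap-around rule of \cite{mcnaughton}. Each function of the pool goes to exactly $s$ distinct nodes. Do the same for the remainder, with arcs of lengths $u_kQ$.

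Apply Method A with $h_q=1$ on the pool and $h_q=0$ elsewhere. The left side of (\ref{eq:condA}) is $u_k(1-m_k)\leq\Phi m_k$, so $\theta=\Phi r/(r-1)$ is feasible. The upper bound follows from (\ref{eq:loadA}).

\subsection{Converse}

Suppose that some assignment, placement and code have load $L<\frac34\Phi$. Choose $\theta$ with $\frac43L<\theta<\Phi$. By (\ref{eq:step}), $L\geq w_k(1-m_k)$ for every $k$. Hence (\ref{eq:Phi}) fails at $\theta$.

Partition the nodes into sets $\cO$, $\cP$ and $\cJ$, according to whether the first, second or third term attains the minimum in (\ref{eq:Phi}). With $s'=s-|\cJ|$, the failure reads
\[
w(\cO)+\theta\,\omega(\cP)<s'(1-\theta).
\]
In particular, $s'\geq1$. For each $q$, select $\min\{s',|\cB_q\cap\cP|\}$ nodes of $\cB_q\cap\cP$. This number is at least $s'-|\cB_q\cap\cO|$. Let $\tilde w_k\leq w_k$ be the fraction of functions that select $k$. Then
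\[
\tilde w(\cP)\geq s'-w(\cO)>\theta\big(s'+\omega(\cP)\big).
\]
Put $\eta_k=\tilde w_k/\theta-\omega_k$ and $\cP'=\{k\in\cP:\eta_k>0\}$, so that $\eta(\cP')>s'$. For $k\in\cP'$,
\[
\eta_k+m_k-\eta_km_k=\frac{\tilde w_k(1-m_k)}{\theta}\leq\frac L\theta<\frac34 .
\]
Thus $(1-\eta_k)(1-m_k)>\frac14$, which forces $\eta_k+m_k<1$. Consequently $\eta_km_k\leq\frac14(\eta_k+m_k)$, and
\[
\tilde w_k(1-m_k)\geq\tfrac34\theta(\eta_k+m_k).
\]
Apply Lemma~\ref{lem:2} with $y_0=s'$ and with $y$ the indicator of $\cP'$. Take $b_{kq}=1$ if $q$ selects $k\in\cP'$, and $b_{kq}=0$ otherwise. We obtain
\[
L\geq\frac34\theta\,\frac{\eta(\cP')+m(\cP')}{s'+m(\cP')}>\frac34\theta>L,
\]
which is a contradiction.

\section{Proof of Proposition \ref{prop}}
\label{app:tight}

(a) Let $\epsilon=1/Q$, $m_1=\epsilon$ and $m_2=1-\epsilon$, and let the other $K-2\geq1$ nodes store all files. Let $\cW_1=\{1\}$ and $\cW_2=\{2,\ldots,Q\}$. The other nodes may reduce any functions.

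If node $1$ stores exactly the files that node $2$ lacks, a third node can XOR their requests. This gives the load $\epsilon(1-\epsilon)$. Adding the constraints in (\ref{eq:Gamma}) for $k=1,2$ to its first constraint gives $2\Gamma\geq2\epsilon(1-\epsilon)$. Hence $L^*=\Gamma=\epsilon(1-\epsilon)$.

In the placement of Method A, the fraction of files that both nodes lack tends to $\epsilon(1-\epsilon)$ as $K\to\infty$. Applying (\ref{eq:step}) at node $1$ and then at node $2$, every code on that placement has
\[
L\geq\epsilon(1-\epsilon)+\epsilon(1-\epsilon)^2-o(1)=(2-\epsilon)L^*-o(1).
\]
Theorem~\ref{th:A} gives the upper bound $(2+o(1))L^*$. Now let $\epsilon\to0$.

(b) Let $\alpha=1/(e-1)$ and $\psi(u)=(1+\alpha)u/(u+\alpha)$. The integral computed in Appendix~\ref{app:B} gives $-\int_0^1\ln\psi=\alpha$. For an integer $\nu\to\infty$, take $K=\nu^2$, $r=\lceil\alpha\nu\rceil+1$ and $m_k=r/K$. For each $s\in[\nu]$, spread a fraction $\sigma_s$ of the functions evenly over all sets of $s$ nodes. We choose rational $\sigma_s=(1+o(1))\kappa/\psi(s/\nu)$, uniformly in $s$, where $\kappa$ is the normalizing constant.

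The scheme of \cite[Theorem 2]{li} stores one equal batch at each set of $r$ nodes, whatever the value of $s$. For functions spread evenly over the $s$-sets, its load is an average of ratios $(l-r)/(l-1)$ with $r\leq l\leq r+s$, and so it is at most $s/(s+r-1)$. Therefore
\[
L^*\leq\sum_s\frac{\sigma_s\,s}{s+\alpha\nu}=(1+o(1))\frac{\kappa\nu}{1+\alpha}.
\]
For $t\in\cT$, let $\zeta_s=\frac1Q\sum_{q:|\cB_q|\geq s}t_q$. Summing (\ref{eq:condB}) over $k$ gives $\sum_s\zeta_s\leq(\alpha+o(1))\nu$. Order the functions by decreasing $|\cB_q|$, and use $F\geq F_\pi$ and $e^x\geq1+x$. Then
\begin{align*}
F(t)&\geq\sum_s\sigma_se^{-\zeta_s}\\
&\geq(1-o(1))\,\kappa\sum_s\big(1-\ln\psi(s/\nu)-\zeta_s\big)\\
&\geq(1-o(1))\,\kappa\nu .
\end{align*}
Hence $L_{\rm B}/L^*\geq1+\alpha-o(1)=\frac e{e-1}-o(1)$. Theorem~\ref{th:B} gives the matching upper bound.

(c) Take $2s$ nodes with $m_k=w_k=\frac12$, and one node with $m_k=1$ and $w_k=0$. Then $\Phi=\frac13$. Give one half of the files and one half of the functions to $s$ of the nodes, and the other halves to the other $s$ nodes. The last node XORs the requests of the two groups, which gives $L=\frac14$. By Theorem~\ref{th:C}, this is optimal.

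\end{document}
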